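# Limit laws of empirical tail $L^p$-medians under a first-order extreme value condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical tail $L^p$-median, computed from the $k$ largest of $n$ independent observations, is known to be asymptotically normal for heavy tails with index $\gamma<1/[2(p-1)]$, under a second-order condition and the bias condition $\sqrt k\,A(n/k)=O(1)$. We determine all its limit laws at its natural rate, for $p>1$ and in every max-domain of attraction with $\gamma<1/(p-1)$. The standard limit is Gaussian for $\gamma\le 1/[2(p-1)]$ and stable otherwise. For $p\ge2$, it is attained at every intermediate level. For $1<p<2$, it is attained if and only if one explicit integral converges to its generalised Pareto value. We prove that this happens, with no further assumption, at all intermediate levels outside a set of density zero. In the original second-order setting with $1<p<2$, we show that $k^{1-p/2}A(n/k)=O(1)$ is exactly the condition which guarantees asymptotic normality over the whole model.

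**Keywords:** asymptotic normality, bias condition, $L^p$-optimisation, max-domain of attraction, stable law, tail $L^p$-median.

## 1 Introduction

The Median Shortfall and the Conditional Tail Expectation summarise the losses beyond a quantile $q(\alpha)$ by their median and their mean. The first is robust but ignores the size of the largest losses, while the second is hard to estimate when the tail is very heavy. As a compromise, Gardes, Girard & Stupfler (2020), hereafter GGS, introduced the tail $L^p$-median $m_p(\alpha)$, which minimises the $L^p$ distance to these losses.

Their central result concerns the empirical version $\widehat m_p(\alpha_n)$ at an *intermediate* level, meaning that $\alpha_n\to1$ and $k_n:=n(1-\alpha_n)\to\infty$. Theorem 1 of GGS states that, for independent data,
$$\sqrt{k_n}\left(\frac{\widehat m_p(\alpha_n)}{m_p(\alpha_n)}-1\right)\xrightarrow{d}\mathcal N(0,V(p,\gamma)).\tag{1}$$
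It assumes a continuous heavy-tailed distribution with index $\gamma<1/[2(p-1)]$, a second-order condition with auxiliary function $A$, and $\sqrt{k_n}A(n/k_n)=O(1)$. The estimator involves no Pareto approximation and the limit is centred, so it is natural to ask what the last two assumptions are needed for.

The answer is known at the two classical values of $p$. For $p=1$, the estimator is an order statistic, and its limit depends on the local behaviour of the distribution (Smirnov, 1952). For $p=2$, it is an average of extreme values. Its Gaussian and stable limits then follow from the first-order condition alone, by Csörgő & Mason (1986) and Csörgő, Haeusler & Mason (1991); see Daouia, Stupfler & Usseglio-Carleve (2025) for inference in general max-domains of attraction. We claim nothing new at $p=1$ or $p=2$. For other values of $p$, we know of no result going beyond that of GGS.

We treat every $p>1$ and every max-domain of attraction with $\gamma<1/(p-1)$, still for independent data. When $p\ge2$, no other assumption is needed. The range $1<p<2$, for which tail $L^p$-medians were designed, is more delicate. We give a necessary and sufficient condition for the standard limit, and identify all the other possible limits. We then show that the condition holds automatically at all levels outside a set of density zero. In particular, if $k_n=\lfloor cn^b\rfloor$ with $0<b<1$, then (1) holds along a set of sample sizes of density one for *every* heavy-tailed distribution with $\gamma<1/[2(p-1)]$. This is false for $p=1$. Finally, in the second-order model of GGS, the sharp bias condition turns out to be $k_n^{1-p/2}A(n/k_n)=O(1)$.

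Several of our tools are borrowed. The inversion of a monotone estimating equation goes back to Smirnov (1952), and Ferger (2025) uses it to classify the limits of convex M-estimators under a fixed distribution. The ordinary sample $L^p$-median is studied by Hjort & Pollard (1993), and Schötz (2025, Section 5.3) shows that a concentration of mass near its target speeds up its convergence. Replacing a random threshold by a deterministic one is in the spirit of Stupfler (2019). What is specific to our problem is that the target moves with $n$. This produces an infinite-dimensional family of limits, and it also prevents the target from spending much time near concentrations of mass.

Section 2 sets up the framework, and Section 3 studies the population tail $L^p$-median as a function of its level. The results on estimation are in Section 4. All proofs are collected in the Appendix.

## 2 Framework and first properties

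Let $X$ have distribution function $F$, quantile function $q$ and tail quantile function $U(t)=q(1-1/t)$. We fix $p>1$ and write $r=p-1$ and $\psi(x)=|x|^r\operatorname{sign}(x)$. Our basic assumption is the domain of attraction condition.

$\mathcal D(\gamma)$ There is a positive measurable function $a$ such that, for all $x>0$,
$$\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma}\qquad(\text{read as }\log x\text{ if }\gamma=0).$$

The function $a$ is then regularly varying with index $\gamma$. For $\gamma>0$, the condition means that $1-F$ is regularly varying with index $-1/\gamma$, and $a\sim\gamma U$ (de Haan & Ferreira, 2006, Chapter 1 and Appendix B). **We assume throughout that $\mathcal D(\gamma)$ holds with $\theta:=\gamma(p-1)<1$.**

**Definition 1.** For $t>1$, the tail $L^p$-median $m(t)=m_p(1-1/t)$ is the unique root $m$ of
$$\int_0^1\psi(U(t/s)-m)\,ds=0.$$

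For continuous $F$, this is the definition of GGS, by their Proposition 1(iii). We do not require continuity. Put
$$Q_t(s)=\frac{U(t/s)-U(t)}{a(t)},\qquad Q(s)=\frac{s^{-\gamma}-1}{\gamma},\qquad \mu_t=\frac{m(t)-U(t)}{a(t)},$$
and let $\mu$ solve $\int_0^1\psi(Q(s)-\mu)\,ds=0$. The point $\mu$ is interior to the range of $Q$ on $(0,1)$, so $\mu>0$ and $1+\gamma\mu>0$.

With $S$ uniform on $(0,1)$, let $\pi_t$ and $\pi$ be the laws of $Q_t(S)-\mu_t$ and $Q(S)-\mu$. For continuous $F$, $\pi_t$ is the law of $(X-m(t))/a(t)$ given $X>U(t)$.

**Proposition 1.** *As $t\to\infty$, $\mu_t\to\mu$ and $\pi_t\to\pi$ weakly. Moreover,*
$$D:=r\int|y|^{r-1}\pi(dy)=\frac{\mu^r}{1+\gamma\mu}.$$

For $\gamma>0$, we recover Proposition 2 of GGS, with their constant $\kappa(p,\gamma)$ equal to $1/(1+\gamma\mu)$. We also obtain
$$\frac{a(t)}{m(t)}\to\frac{\gamma}{1+\gamma\mu}=\frac{\gamma D}{\mu^r}.\tag{2}$$

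## 3 The tail $L^p$-median as a function of its level

The slope of the population estimating equation at its root is governed by
$$I(t)=r\int|y|^{r-1}\pi_t(dy)\in(0,\infty].$$
When $p<2$, the integrand is singular at $0$, and weak convergence of $\pi_t$ does not imply $I(t)\to D$. The next result shows that this convergence nevertheless takes place at most levels. We say that a measurable set $\mathcal E\subset(1,\infty)$ has *density zero* if the Lebesgue measure of $\mathcal E\cap(1,\tau)$ is $o(\tau)$ as $\tau\to\infty$.

**Proposition 2.** *Suppose that $1<p<2$.*

*(i) There is a constant $C$ such that, for $t$ large enough and $t\le t'\le2t$,*
$$0\le m(t')-m(t)\le C\,a(t)\,(t'-t)/t.$$

*(ii) There is a set $\mathcal E$ of density zero such that $I(t)\to D$ as $t\to\infty$ outside $\mathcal E$.*

The idea behind (ii) is that $m$ slows down where $I$ is large. Since $\liminf I\ge D$, it cannot make up for this by moving faster elsewhere. Its average speed is prescribed by $\mathcal D(\gamma)$, so such slowdowns must be rare.

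## 4 Estimation

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$. Let $(\alpha_n)$ be intermediate, and set $k_n=n(1-\alpha_n)$ and $t_n=n/k_n$. The direct estimator $\widehat m_p(\alpha_n)$ of GGS is the unique root $m$ of
$$\sum_{i=1}^{\lfloor k_n\rfloor}\psi(X_{n-i+1,n}-m)=0.$$
All statements and proofs remain valid when $n$ is restricted to an infinite set of integers.

### 4.1 Intermediate case: the limit laws

We define a rate $v_n$, up to asymptotic equivalence, and a random variable $Z$ as follows.

- If $\theta<1/2$, then $v_n=\sqrt{k_n}$ and $Z\sim\mathcal N(0,\sigma^2)$, with $\sigma^2=\mu^{2r}+\int|y|^{2r}\pi(dy)$.
- If $\theta=1/2$, then $v_n=\sqrt{k_n}\,\big(\int_{1/k_n}^1[U(t_n/s)/a(t_n)]^{2r}ds\big)^{-1/2}$ and $Z\sim\mathcal N(0,1)$.
- If $\theta>1/2$, then $v_n=k_n[a(t_n)/U(n)]^r$ and $Z$ is the centred, spectrally positive $1/\theta$-stable variable with
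$$\mathbb Ee^{i\lambda Z}=\exp\int_0^\infty\big(e^{i\lambda x^{-\theta}}-1-i\lambda x^{-\theta}\big)\,dx.$$

Potter's bounds give $v_n\to\infty$ and $v_n=O(\sqrt{k_n})$. If $U(t)\sim ct^\gamma$, the last two rates are $\gamma^r\sqrt{k_n/\log k_n}$ and $\gamma^rk_n^{1-\theta}$. In all three cases, the distribution function $G$ of $Z$ is continuous and strictly increasing on $\mathbb R$ (see Zolotarev, 1986, for the stable case). We study
$$T_n=v_n\,\frac{\widehat m_p(\alpha_n)-m_p(\alpha_n)}{a(t_n)}.$$

For $1<p<2$, we need the regularised slope
$$D_n=(p-1)\int\left(|y|+\frac1{v_n}\right)^{p-2}\pi_{t_n}(dy).$$
We also let $\mathbb T=\mathbb R\cup\{\infty\}$ be the one-point compactification of the line, and define
$$J(u,z)=(1+|z|)^{1-r}\int_0^u|x-z|^{r-1}dx\quad(z\in\mathbb R),\qquad J(u,\infty)=u.$$
For $u\ne0$, the function $J(u,\cdot)/u$ is continuous and positive on $\mathbb T$. Each finite nonnegative measure $M$ on $\mathbb T$ therefore defines a continuous increasing bijection of $\mathbb R$,
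$$\Lambda_M(u)=Du+\int_{\mathbb T}J(u,z)\,M(dz).$$

**Theorem 1.** *Suppose that $p>1$, that $\mathcal D(\gamma)$ holds with $\gamma<1/(p-1)$, and that $(\alpha_n)$ is intermediate.*

*(i) If $p\ge2$, then $T_n\xrightarrow{d}Z/D$.*

*(ii) If $1<p<2$, then $T_n\xrightarrow{d}Z/D$ if and only if $D_n\to D$, and $T_n\to0$ in probability if and only if $D_n\to\infty$.*

*(iii) If $1<p<2$, every subsequence of $(T_n)$ has a further subsequence which converges in distribution, either to $0$ or to $\Lambda_M^{-1}(Z)$ for some finite nonnegative measure $M$ on $\mathbb T$. For every $u>0$,*
$$\limsup_{n\to\infty}\mathbb P(|T_n|>u)\le\mathbb P(|Z|/D>u).$$

We call $Z/D$ the *standard limit*. By (iii), it is the least favourable one. Confidence intervals based on it, with consistently estimated constants, are thus asymptotically valid at every intermediate level, although possibly conservative. As examples of other limits, $M=c\delta_\infty$ gives $Z/(D+c)$, while $M=c\delta_0$ gives $\Lambda_M(u)=Du+c\psi(u)/r$. The latter limit is not Gaussian when $Z$ is Gaussian and $c>0$.

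For $\gamma>0$, (2) shows that $T_n\xrightarrow{d}Z/D$ is equivalent to
$$v_n\left(\frac{\widehat m_p(\alpha_n)}{m_p(\alpha_n)}-1\right)\xrightarrow{d}\frac{\gamma Z}{\mu^r}.\tag{3}$$
When $\theta<1/2$, this is (1), with the variance of GGS in the shorter form
$$V(p,\gamma)=\gamma^2\left(1+\int_0^1\left|\frac{Q(s)}\mu-1\right|^{2(p-1)}ds\right).$$
For $p=2$, this gives the familiar value $2\gamma^2(1-\gamma)/(1-2\gamma)$.

### 4.2 Intermediate case: the levels at which the limit is standard

Our next result uses nothing beyond the first-order condition.

**Theorem 2.** *Suppose that $1<p<2$ and that $\mathcal D(\gamma)$ holds with $\gamma<1/(p-1)$. Let $\mathcal E$ be the set of density zero in Proposition 2, which does not depend on $(\alpha_n)$.*

*(i) If $(\alpha_n)$ is intermediate and $t_n\notin\mathcal E$ for all large $n$, then $T_n\xrightarrow{d}Z/D$. The same holds if the distance from $t_n$ to the complement of $\mathcal E$ is $O(t_n/v_n)$.*

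*(ii) If $k_n=\lfloor cn^b\rfloor$ with $c>0$ and $0<b<1$, then $T_n\xrightarrow{d}Z/D$ along a set of integers $n$ of natural density one.*

This has no analogue for the Median Shortfall. Take $U(t)=\exp(\gamma\lceil\log^2t\rceil^{1/2})\sim t^\gamma$, with $\gamma>0$. The Median Shortfall $U(2t_n)$ and its empirical version both belong to $\{e^{\gamma\sqrt j}:j\ge1\}$. Their ratio is thus either $1$, or differs from $1$ by at least a constant multiple of $1/\log t_n$. If $k_n/\log^2n\to\infty$, then (1) with $p=1$ fails along every subsequence.

To cover a prescribed sequence of levels, we introduce a second-order condition.

$\mathcal D_2(\gamma,A)$ There are a continuously differentiable function $\Psi$ on $(0,\infty)$ and a function $A\to0$, with $|A|$ regularly varying, such that, locally uniformly in $x>0$,
$$\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma}+A(t)\Psi(x)+o(A(t)).$$

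Condition $\mathcal C_2(\gamma,\rho,A)$ of GGS, in which $\gamma>0$, $\rho\le0$ and $A\to0$ has constant sign, reads
$$\forall x>0,\quad\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tx)}{U(t)}-x^\gamma\right]=x^\gamma\frac{x^\rho-1}\rho.\tag{4}$$
It implies $\mathcal D_2(\gamma,A)$ with $a=\gamma U$ (de Haan & Ferreira, 2006, Theorem 2.3.9).

**Theorem 3.** *Suppose that $1<p<2$, that $\mathcal D(\gamma)$ holds with $\gamma<1/(p-1)$, and that $(\alpha_n)$ is intermediate. Then $T_n\xrightarrow{d}Z/D$ under either of the following conditions:*

*(i) $\mathcal D_2(\gamma,A)$ holds and $v_n^{2-p}A(t_n)=O(1)$;*

*(ii) $U$ is eventually continuously differentiable and $\liminf_{t\to\infty}tU'(t)/a(t)>0$.*

Condition (ii) covers the Burr and Student distributions, for instance, with no restriction on the intermediate sequence. The following converse shows that the exponent in (i) cannot be lowered.

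**Theorem 4.** *Let $1<p<2$. Let $F_0$ be continuous and satisfy $\mathcal D(\gamma)$ with $\gamma<1/(p-1)$. Assume that its tail quantile function $U_0$ is eventually continuously differentiable, with $tU_0'(t)/a(t)\to1$. Let $(\alpha_n)$ be intermediate, and let $\varepsilon$ be a bounded, positive, regularly varying function such that*
$$\limsup_{n\to\infty}v_n^{2-p}\varepsilon(t_n)=\infty.$$
*Choose any of the limits listed in Theorem 1(iii). Then there is a continuous $F$, with $U=U_0+o(a\varepsilon)$, for which $T_n$ converges to this limit along a subsequence.*

Such an $F$ satisfies $\mathcal D(\gamma)$ with the same function $a$ and the same rate $v_n$ as $F_0$. Taking $\varepsilon\equiv1$ shows that every law listed in Theorem 1(iii) occurs, and that the exceptional set in Theorem 2 cannot be dispensed with. In the setting of GGS, our results read as follows.

**Corollary 1.** *Let $p>1$ and $0<\gamma<1/[2(p-1)]$, and let $(\alpha_n)$ be intermediate.*

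*(i) If $1-F$ is regularly varying with index $-1/\gamma$, then (1) holds whenever $p\ge2$. For $1<p<2$, it holds whenever $n/k_n$ avoids a set of density zero determined by $F$ and $p$.*

*(ii) Let $1<p<2$. Fix a function $A\to0$ of constant sign, with $|A|$ regularly varying with index $\rho\le0$. Then (1) holds for every continuous $F$ satisfying $\mathcal C_2(\gamma,\rho,A)$ if and only if*
$$k_n^{1-p/2}A(n/k_n)=O(1).$$

This condition moves continuously from that of GGS, as $p\downarrow1$, to no condition at all, as $p\uparrow2$. If $|A(t)|$ is of order $t^\rho$ with $\rho<0$, the largest admissible order of $k_n$ increases from $n^{2|\rho|/(2|\rho|+1)}$ to $n^{2|\rho|/(2|\rho|+2-p)}$. For $\rho=-1/2$ and $p=1.7$, this is an increase from $n^{1/2}$ to $n^{10/13}$.

### 4.3 Extreme case: the range of validity of extrapolation

At a level $\beta_n$ with $n(1-\beta_n)\to c_0<\infty$, GGS use
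$$\widehat m_p^W(\beta_n)=d_n^{\widehat\gamma_n}\,\widehat m_p(\alpha_n),\qquad d_n=\frac{1-\alpha_n}{1-\beta_n},$$
where $\widehat\gamma_n$ estimates $\gamma$. Their Theorem 3(i) requires $\gamma<1/[2(p-1)]$. We can now locate the exact boundary of its validity.

**Theorem 5.** *Let $p>1$, and let $F$ be continuous and satisfy $\mathcal C_2(\gamma,\rho,A)$ with $\rho<0$ and $\gamma<1/(p-1)$. Let $(\alpha_n)$ be intermediate and $n(1-\beta_n)\to c_0<\infty$. Assume that $\sqrt{k_n}A(t_n)=O(1)$, $v_n^*:=\sqrt{k_n}/\log d_n\to\infty$ and $\sqrt{k_n}(\widehat\gamma_n-\gamma)\xrightarrow{d}\xi$.*

*(i) If $v_n^*/v_n\to0$, which always holds when $\gamma\le1/[2(p-1)]$, then*
$$v_n^*\left(\frac{\widehat m_p^W(\beta_n)}{m_p(\beta_n)}-1\right)\xrightarrow{d}\xi.$$

*(ii) If $v_n/v_n^*\to0$, which holds when $\gamma>1/[2(p-1)]$ and $\log d_n=O(\log k_n)$, then*
$$v_n\left(\frac{\widehat m_p^W(\beta_n)}{m_p(\beta_n)}-1\right)\xrightarrow{d}\frac{\gamma Z}{\mu^r}.$$

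At the usual level $\beta_n=1-1/n$, the conclusion of GGS therefore extends to $\gamma=1/[2(p-1)]$ and fails beyond it. There, the error of the intermediate estimator dominates that of $\widehat\gamma_n$, and the limit is stable. With the value $\gamma=0.67$ that GGS estimate from fire insurance data, the change occurs near $p=1.75$.

## Appendix: proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. We use the uniform convergence theorem for regularly varying functions. We also use Potter's bounds: if $\gamma>0$ and $\epsilon>0$, then $U(tx)/U(t)\le2\max(x^{\gamma+\epsilon},x^{\gamma-\epsilon})$ once $t$ and $tx$ are large (de Haan & Ferreira, 2006, Theorem B.1.4 and Proposition B.1.9).

Set $H_t(h)=\int\psi(h-y)\,\pi_t(dy)$. This function is strictly increasing and vanishes at $0$, and Tonelli's theorem gives
$$H_t(h)=r\int_0^h\int|x-y|^{r-1}\pi_t(dy)\,dx.\tag{5}$$

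### A.1 Proofs for Sections 2 and 3

**Lemma 1.** *$Q_t\to Q$ locally uniformly on $(0,\infty)$. For each $\gamma'>\max(\gamma,0)$, one has $0\le Q_t(s)\le Cs^{-\gamma'}$ for all $s\in(0,1]$ and $t$ large enough.*

*Proof.* The functions $Q_t$ are monotone and their limit is continuous, which gives the first claim. For large $t$, $U(2t)-U(t)\le Ca(t)$ and $a(2t)\le2^{\gamma'}a(t)$. Summing a geometric series gives $U(2^jt)-U(t)\le C2^{j\gamma'}a(t)$ for all $j\ge0$. The bound follows by monotonicity. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $r\gamma'<1$. By dominated convergence, $\int_0^1\psi(Q_t-x)\to\int_0^1\psi(Q-x)$ for each $x$. These functions of $x$ are strictly decreasing, so their roots converge. Thus $\mu_t\to\mu$, and $\pi_t\to\pi$ follows.

The function $g=\psi(Q-\mu)$ is locally absolutely continuous. Since $-sQ'(s)=1+\gamma Q(s)$, we have almost everywhere
$$-sg'(s)=r(1+\gamma\mu)|Q(s)-\mu|^{r-1}+r\gamma g(s).$$
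Integrate over $(0,1)$, by parts on the left. As $\int_0^1g=0$, $g(1)=-\mu^r$ and $sg(s)\to0$ when $s\to0$, we get $\mu^r=(1+\gamma\mu)D$. ∎

When $r<1$, tightness of the $\pi_t$ bounds the inner integral in (5) from below, for $x$ in a bounded set. Hence, for every $L>0$, there is $c>0$ such that
$$|H_t(h)|\ge c|h|\qquad\text{for }|h|\le L\text{ and }t\text{ large enough}.\tag{6}$$
For $r<1$ and $\eta>0$, we write $D(\eta)=r\int_{|y|>\eta}|y|^{r-1}\pi(dy)$, so that $D(\eta)\uparrow D$ as $\eta\downarrow0$. Since $\pi$ has no atoms, $r\int_{|y|>\eta}|y|^{r-1}\pi_t(dy)\to D(\eta)$. In particular, $\liminf I(t)\ge D$.

**Proof of Proposition 2.** (i) Let $t\le t'\le2t$ and $h=(m(t')-m(t))/a(t)$. Because $m=U+a\mu_\cdot$, the quantity $h$ is bounded for large $t$. After a change of variables, the equation defining $m(t')$ reads
$$\int_0^{t/t'}\psi(\mu_t+h-Q_t(s))\,ds=0.$$
Therefore $H_t(h)=\int_{t/t'}^1\psi(\mu_t+h-Q_t(s))\,ds$. On this range, $0\le Q_t(s)\le\mu_t+h$, since $U(t')\le m(t')$. It follows that
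$$0\le H_t(h)\le(1-t/t')(\mu_t+h)^r.\tag{7}$$
So $h\ge0$, and (6) gives $h\le C(t'-t)/t$.

(ii) By (i), $m$ is eventually nondecreasing and locally Lipschitz. Let $t$ be a point of differentiability with $m'(t)>0$, and let $t'\downarrow t$. Then $h\sim m'(t)(t'-t)/a(t)$. By (5) and Fatou's lemma, $\liminf_{h\downarrow0}H_t(h)/h\ge I(t)$. Dividing (7) by $h$ yields
$$m'(t)\le\frac{a(t)\,\mu_t^r}{t\,I(t)},\qquad\text{with }1/\infty=0.$$
This is also true when $m'(t)=0$, so it holds for almost every large $t$. Integration over $[\tau,2\tau]$ gives
$$\frac{m(2\tau)-m(\tau)}{a(\tau)}\le\int_1^2\frac{a(\tau x)}{x\,a(\tau)}\,\frac{\mu_{\tau x}^r}{I(\tau x)}\,dx.$$
By Proposition 1, the left-hand side converges to
$$\frac{2^\gamma-1}\gamma+(2^\gamma-1)\mu=\frac{\mu^r}D\int_1^2x^{\gamma-1}dx.$$
Since $1/I$ is eventually bounded, the right-hand side equals $\mu^r\int_1^2x^{\gamma-1}I(\tau x)^{-1}dx+o(1)$. Consequently,
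$$\limsup_{\tau\to\infty}\int_1^2x^{\gamma-1}\left(\frac1D-\frac1{I(\tau x)}\right)dx\le0.$$
The negative part of the integrand tends to $0$ uniformly, because $\liminf I\ge D$. Hence
$$e_j:=\frac1j+\int_1^2\left|\frac1D-\frac1{I(2^jx)}\right|dx\to0.$$
We conclude by the classical argument of Koopman & von Neumann (1932). Let $\mathcal E$ be the union, over large $j$, of the sets
$$\{t\in[2^j,2^{j+1}):|1/D-1/I(t)|>\sqrt{e_j}\}.$$
By Markov's inequality, the $j$th set has measure at most $2^j\sqrt{e_j}$. So $\mathcal E$ has density zero, and $I(t)\to D$ outside $\mathcal E$. ∎

### A.2 Preliminary results for Section 4

**Lemma 2.** *For every deterministic sequence $h_n\to0$,*
$$Z_n(h_n):=v_n\left[\frac1{k_n}\sum_{i=1}^{\lfloor k_n\rfloor}\psi\left(\frac{X_{n-i+1,n}-m(t_n)}{a(t_n)}-h_n\right)+H_{t_n}(h_n)\right]\xrightarrow{d}Z.$$

*Proof.* Write $k=k_n$ and $b_n=k/v_n\ge c\sqrt k$. We may take $X_i=U(1/W_i)$ with $W_i$ independent and uniform on $(0,1)$. Put $V_i=t_nW_{i,n}$ and
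$$g_n=\psi(Q_{t_n}-\mu_{t_n}-h_n),\qquad f_n=(g_n-g_n(1))\mathbf 1_{(0,1]}\ge0.$$
The sum in the statement is $\sum_{i\le\lfloor k\rfloor}g_n(V_i)$, and $H_{t_n}(h_n)=-g_n(1)-\int_0^1f_n$.

*Step 1: removing the random threshold.* Let $N_n=\#\{i:V_i\le1\}$. If $i$ lies in exactly one of $\{1,\dots,N_n\}$ and $\{1,\dots,\lfloor k\rfloor\}$, then $V_i$ lies between $1$ and $V_{\lfloor k\rfloor}$. As $g_n$ is monotone,
$$\left|\sum_{i\le\lfloor k\rfloor}(g_n(V_i)-g_n(1))-\sum_{i=1}^nf_n(t_nW_i)\right|\le|N_n-\lfloor k\rfloor|\;|g_n(V_{\lfloor k\rfloor})-g_n(1)|.$$
Here $N_n-k=O_{\mathbb P}(\sqrt k)$ and $V_{\lfloor k\rfloor}\to1$ in probability. Also, $g_n$ converges uniformly near $1$ to the continuous function $g=\psi(Q-\mu)$. The bound is therefore $o_{\mathbb P}(\sqrt k)$. With $\phi_n(x)=f_n(x/k)/b_n$, we obtain
$$Z_n(h_n)=\sum_{i=1}^n\big[\phi_n(nW_i)-\mathbb E\phi_n(nW_i)\big]+o_{\mathbb P}(1).$$

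*Step 2: characteristic functions.* Let $\chi(y)=e^{iy}-1-iy$, so that $|\chi(y)|\le\min(y^2/2,2|y|)$. Fix $\lambda\in\mathbb R$, and put
$$B_n=\int_0^k\phi_n(x)\,dx,\qquad L_n=\int_0^k\chi(\lambda\phi_n(x))\,dx.$$
The centred sum above has characteristic function $e^{-i\lambda B_n}(1+(i\lambda B_n+L_n)/n)^n$. By Lemma 1, $B_n=O(v_n)=o(\sqrt n)$. It thus suffices to prove that $L_n$ converges to the characteristic exponent of $Z$.

*Step 3: the case $\theta<1/2$.* Here $L_n=k\int_0^1\chi(\lambda f_n(s)/\sqrt k)\,ds$. Lemma 1 with $2r\gamma'<1$ and dominated convergence give
$$L_n\to-\frac{\lambda^2}2\int_0^1(g+\mu^r)^2=-\frac{\lambda^2\sigma^2}2.$$

*Step 4: the case $\theta>1/2$.* Whenever $\theta\ge1/2$, we have $\gamma>0$, and we set $w_n(s)=[U(t_n/s)/a(t_n)]^r$. On $(0,1]$, $f_n=\psi(w_n^{1/r}-c_n)+c_n'$ for bounded sequences $c_n$ and $c_n'$. Also, $w_n$ is nonincreasing and $w_n(s)\to\gamma^{-r}s^{-\theta}$. Hence
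$$f_n\le Cw_n\ \text{ on }(0,1],\qquad\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sup_{s\le\eta}\left|\frac{f_n(s)}{w_n(s)}-1\right|=0.\tag{8}$$
For $0<x\le k$, let
$$R_n(x)=\frac{w_n(x/k)}{w_n(1/k)}=\left[\frac{U(n/x)}{U(n)}\right]^r.$$
Then $R_n(x)\to x^{-\theta}$. Since $n/x\ge t_n\to\infty$, Potter's bounds give $R_n(x)\le C\max(x^{-\theta-\epsilon},x^{-\theta+\epsilon})$ for any fixed $\epsilon>0$ and large $n$.

If $\theta>1/2$, then $b_n=w_n(1/k)$. By (8), $\phi_n(x)\to x^{-\theta}$ and $\phi_n\le CR_n$. Choose $\epsilon$ with $1/2<\theta-\epsilon<\theta+\epsilon<1$. Dominated convergence gives $L_n\to\int_0^\infty\chi(\lambda x^{-\theta})\,dx$.

*Step 5: the case $\theta=1/2$.* Now $b_n^2=k\int_{1/k}^1w_n^2$. Put $\zeta_n=w_n(1/k)/b_n$. By Fatou's lemma,
$$\zeta_n^{-2}=\int_1^kR_n^2\to\infty\qquad\text{and}\qquad\int_{1/k}^1w_n^2\to\infty.$$
As $\phi_n\le C\zeta_nR_n$, the interval $(0,1)$ contributes $O(\zeta_n)$ to $L_n$, and $\phi_n\to0$ uniformly on $[1,k]$. For fixed $\eta>0$, the integrals of $f_n^2$ and $w_n^2$ over $[\eta,1]$ stay bounded. Thus (8) yields
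$$\int_1^k\phi_n^2=\int_{1/k}^1f_n^2\Big/\int_{1/k}^1w_n^2\to1,$$
and $L_n\to-\lambda^2/2$. ∎

Let $\Lambda_n(u)=v_nH_{t_n}(u/v_n)$. The empirical estimating function is strictly decreasing, so $\{T_n\le u\}=\{Z_n(u/v_n)\le\Lambda_n(u)\}$. Since $G$ is continuous, Lemma 2 and Pólya's theorem give
$$\mathbb P(T_n\le u)=G(\Lambda_n(u))+o(1)\qquad\text{for every }u\in\mathbb R.\tag{9}$$

For $1<p<2$, let $M_n$ be the image of the measure $r(|y|+1/v_n)^{r-1}\pi_{t_n}(dy)$ under $y\mapsto v_ny$. We view it as a measure on $\mathbb T$, with total mass $D_n$. Let $M_n^\eta\le M_n$ be the part coming from $\{|y|>\eta\}$.

**Lemma 3.** *Suppose that $1<p<2$. Then $\Lambda_n(u)=\int J(u,z)\,M_n(dz)$, and $M_n^\eta\to D(\eta)\delta_\infty$ weakly on $\mathbb T$ for each $\eta>0$. Moreover, $D_n\to D$ if and only if*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\int_{|y|\le\eta}(|y|+1/v_n)^{r-1}\pi_{t_n}(dy)=0.\tag{10}$$

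*Proof.* By (5),
$$\Lambda_n(u)=r\,v_n^{1-r}\int\int_0^u|x-v_ny|^{r-1}dx\,\pi_{t_n}(dy)=\int J(u,v_ny)\,r(|y|+1/v_n)^{r-1}\pi_{t_n}(dy).$$
The measure $M_n^\eta$ is carried by $\{|z|>\eta v_n\}$, and its mass tends to $D(\eta)$ by Proposition 1. This proves the second claim. The third follows because $D(\eta)\uparrow D$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** If $r\ge1$, then (5) gives
$$\Lambda_n(u)=r\int_0^u\int_0^1|Q_{t_n}(s)-\mu_{t_n}-x/v_n|^{r-1}ds\,dx.$$
This tends to $Du$ by Lemma 1 and dominated convergence, and (i) follows from (9).

Let $r<1$. Since $\mathbb T$ is compact, any subsequence has a further subsequence along which one of two things happens.

- $D_n\to\infty$. For $u\neq0$, the function $J(u,\cdot)/u$ has a positive minimum, so $\Lambda_n(u)/u\to\infty$. By (9), $T_n\to0$ in probability.
- $M_n$ converges weakly to a finite measure. By Lemma 3, the limit dominates $D(\eta)\delta_\infty$ for all $\eta$, so it equals $D\delta_\infty+M$ with $M\ge0$. Then $D_n\to D+M(\mathbb T)$ and $\Lambda_n\to\Lambda_M$ pointwise. By (9), $T_n\xrightarrow{d}\Lambda_M^{-1}(Z)$.

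In the second case, the limit has the continuous distribution function $G\circ\Lambda_M$, and so is not $0$. For $u\ne0$, we have $\Lambda_M(u)/u\ge D$, with equality only if $M=0$. Because $G$ is strictly increasing, the limit has the law of $Z/D$ if and only if $M=0$. In every case, it puts mass at least $G(Du)-G(-Du)$ on $[-u,u]$ for $u>0$. The subsequence principle now gives (ii) and (iii). ∎

**Proof of Theorem 2.** (i) Choose $t_n'\notin\mathcal E$ with $|t_n'-t_n|\le Ct_n/v_n$. Then $t_n'\sim t_n$ and $a(t_n')\sim a(t_n)$. Proposition 2(i) gives $|m(t_n')-m(t_n)|\le Ca(t_n)/v_n$. Writing $Y_t=(X-m(t))/a(t)$, we deduce that
$$|Y_{t_n'}|\le C(|Y_{t_n}|+1/v_n),$$
and that $|Y_{t_n}|\le\eta$ implies $|Y_{t_n'}|\le2\eta$ for fixed $\eta$ and large $n$.

Take $\eta<\mu/2$. For large $t$, the event $\{|Y_t|\le2\eta\}$ is contained in $\{X>U(t)\}$. On $[-2\eta,2\eta]$, the measure $\pi_t$ is therefore $t$ times the law of $Y_t$. Since $r<1$, it follows that
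$$\int_{|y|\le\eta}(|y|+1/v_n)^{r-1}\pi_{t_n}(dy)\le C\int_{|y|\le2\eta}|y|^{r-1}\pi_{t_n'}(dy),$$
with $C$ independent of $\eta$. As $I(t_n')\to D$, the last integral tends to $(D-D(2\eta))/r$. Hence (10) holds, and Theorem 1(ii) applies.

(ii) Let $t(x)=x^{1-b}/c$. On $[x,2x]$, its derivative is of order $t(x)/x$, so $\mathcal E'=\{x>1:t(x)\in\mathcal E\}$ has density zero. The integers $n$ with $[n,n+1]\subset\mathcal E'$ thus have natural density zero. For every other large $n$, there is $x\in[n,n+1]$ with $t(x)\notin\mathcal E$, and
$$|t_n-t(x)|=O(t_n/k_n)=O(t_n/v_n).$$
Apply (i) along these integers. ∎

**Proof of Theorem 3.** There are $\eta_0>0$ and a compact interval $K\subset(0,1)$ such that, for large $n$,
$$\{s\in(0,1):|Q_{t_n}(s)-\mu_{t_n}|\le\eta_0\}\subset K.$$
Under (i), $Q_{t_n}$ is uniformly within $e_n=o(|A(t_n)|)$ on $K$ of the function $s\mapsto Q(s)+A(t_n)\Psi(1/s)$. The derivative of that function is at most $-c$ on $K$ for large $n$. Under (ii), the derivative of $Q_{t_n}$ itself is at most $-c$ on $K$, and we put $e_n=0$. In both cases,
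$$\pi_{t_n}([-x,x])\le C(x+e_n)\qquad\text{for }0\le x\le\eta_0.$$
Integration by parts gives, for $\eta\le\eta_0$,
$$\int_{|y|\le\eta}(|y|+1/v_n)^{r-1}\pi_{t_n}(dy)\le C\left(e_nv_n^{1-r}+\frac{\eta^r}r\right).$$
Since $1-r=2-p$, we have $e_nv_n^{1-r}\to0$, and (10) holds. ∎

**Proof of Theorem 4.** We insert small clusters of mass into $F_0$, each centred on the tail $L^p$-median at one of a sparse sequence of levels.

*Step 1: preparation.* Let $Q_t^0$ be the function $Q_t$ associated with $F_0$, and let $\nu_t$ be the law of $Q_t^0(S)$. The assumption on $U_0'$ implies that $(Q_t^0)'\to Q'$ locally uniformly. We can therefore find $\eta_0>0$, $C_0>1$ and $0<c_1<c_2$ with the following property for large $t$. The interval $[\mu-2\eta_0,\mu+2\eta_0]$ lies in $(0,Q_t^0(1/C_0))$, and $\nu_t$ has a density between $c_1$ and $c_2$ on it. After multiplying $\varepsilon$ by a constant, we may assume that $\varepsilon\le\eta_0$.

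Choose finite absolutely continuous measures $M^{(j)}$, carried by compact intervals $[-L_j,L_j]$. If the required limit is $\Lambda_M^{-1}(Z)$, take $M^{(j)}\to M$ weakly on $\mathbb T$. If it is $0$, let their total masses tend to infinity. Put
$$\widetilde M^{(j)}(dz)=r^{-1}(1+|z|)^{1-r}M^{(j)}(dz),\qquad B_j=\widetilde M^{(j)}(\mathbb R).$$

*Step 2: one cluster.* We choose $n_1<n_2<\cdots$ inductively from a subsequence along which $v_n^{1-r}\varepsilon(t_n)\to\infty$. At stage $j$, write $t=t_{n_j}$, $v=v_{n_j}$ and $\ell_j=\varepsilon(t)/j$. For $n_j$ large enough,
$$L_j/v\le\ell_j\qquad\text{and}\qquad B_jv^{r-1}\le c_1\ell_j.$$
For $|x-\mu|\le\eta_0$, define a probability measure $\nu_{j,x}$ as follows. On $[x-\ell_j,x+\ell_j]$, multiply $\nu_t$ by the constant in $[1/2,1]$ which removes a mass $B_jv^{r-1}$. Then add the image of $v^{r-1}\widetilde M^{(j)}$ under $z\mapsto x+z/v$, which we call the cluster. The mass of the interval is unchanged.

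The function $x\mapsto\int\psi(y-x)\,\nu_{j,x}(dy)$ is continuous. It differs from $\int\psi(y-x)\,\nu_t(dy)$ by at most $2B_jv^{r-1}\eta_0^r$. For $n_j$ large enough, it is therefore positive at $\mu-\eta_0$ and negative at $\mu+\eta_0$. Let $x_j$ be one of its zeros.

*Step 3: the distribution.* Through the map $y\mapsto U_0(t)+a(t)y$, replacing $\nu_t$ by $\nu_{j,x_j}$ redistributes the mass of $F_0$ inside an interval of length $2\ell_ja(t)$. This interval lies in $(U_0(t),U_0(C_0t))$. We require $t_{n_{j+1}}>C_0t_{n_j}$, so that the intervals are disjoint, and obtain $F$ by carrying out all the redistributions.

Then $F$ is continuous. On $(t_{n_j},C_0t_{n_j})$ we have $|U-U_0|\le2\ell_ja(t_{n_j})$, and elsewhere $U=U_0$. By regular variation of $a\varepsilon$, it follows that $U=U_0+o(a\varepsilon)$. In particular, $F$ satisfies $\mathcal D(\gamma)$. We also have $U(\tau)\le U_0(C_0\tau)$ for all $\tau$.

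From now on, $Q_t$, $\mu_t$ and $H_t$ refer to $F$. At $t=t_{n_j}$, the law of $Q_t(S)$ would be $\nu_{j,x_j}$ without the later stages, and these only affect $Q_t(s)$ for $s<t/t_{n_{j+1}}$. Hence
$$|H_t(x_j-\mu_t)|=\left|\int_0^1\psi(Q_t(s)-x_j)\,ds\right|\le2\int_0^{t/t_{n_{j+1}}}\big(x_j+Q_t^0(s/C_0)\big)^r ds.$$
The right-hand side depends on the later stages only through $n_{j+1}$, and tends to $0$ as $n_{j+1}\to\infty$. We add the requirement that it be at most $v^{-2}$. Then (6) gives $\Delta_j:=v(x_j-\mu_t)\to0$ as $j\to\infty$.

*Step 4: the limit.* The contribution of the $j$th cluster to $M_{n_j}$ is the image under $z\mapsto z+\Delta_j$ of
$$\left(\frac{1+|z+\Delta_j|}{1+|z|}\right)^{r-1}M^{(j)}(dz).$$
The weight tends to $1$ uniformly in $z$. This contribution therefore converges weakly to $M$, or has a mass tending to infinity, according to the choice made in Step 1.

Fix $\eta<\eta_0$. For large $j$, the cluster is carried by $\{|y|\le\eta\}$, and the rest of $\pi_{t_{n_j}}$ has a density at most $c_2$ on that set. The rest thus contributes $M_{n_j}^\eta$ to $M_{n_j}$, plus a measure of mass at most $2c_2\eta^r$. By Lemma 3, letting $j\to\infty$ and then $\eta\downarrow0$, its contribution converges to $D\delta_\infty$.

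Altogether, either $M_{n_j}\to D\delta_\infty+M$ or $D_{n_j}\to\infty$, as prescribed. The proof of Theorem 1 then gives the required limit. ∎

**Proof of Corollary 1.** In view of (3), part (i) follows from Theorems 1(i) and 2(i). Sufficiency in (ii) is Theorem 3(i) with $v_n=\sqrt{k_n}$.

For necessity, take a continuous function $\widetilde A\sim A$ with $|\widetilde A|<\gamma$, and set
$$U_0(t)=t^\gamma\exp\int_1^t\widetilde A(s)\,\frac{ds}s,\qquad a=\gamma U_0.$$
Then $U_0$ is strictly increasing, satisfies (4), and $tU_0'(t)/a(t)\to1$. Suppose that $k_n^{1-p/2}A(t_n)$ is unbounded. Apply Theorem 4 with $\varepsilon=|\widetilde A|$, chosen nonvanishing, and with limit $0$. The resulting $F$ is continuous and has $U=U_0(1+o(A))$. It therefore satisfies (4), whereas (1) fails. ∎

**Proof of Theorem 5.** We have
$$\log\frac{\widehat m_p^W(\beta_n)}{m_p(\beta_n)}=(\widehat\gamma_n-\gamma)\log d_n+\log\frac{\widehat m_p(\alpha_n)}{m_p(\alpha_n)}+\log\frac{d_n^\gamma\,m(t_n)}{m(d_nt_n)}.$$
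The first term, multiplied by $v_n^*$, converges in distribution to $\xi$. The second, multiplied by $v_n$, converges to $\gamma Z/\mu^r$. This follows from (3) and Theorem 1(i) if $p\ge2$. If $p<2$, it follows from Theorem 3(i), because $v_n^{2-p}=O(\sqrt{k_n})$.

As $\rho<0$, condition (4) implies $U(t)=ct^\gamma(1+O(A(t)))$ (de Haan & Ferreira, 2006, Theorem B.2.2, applied to $t^{-\gamma}U(t)$). Proposition 3 of GGS states, under our assumptions, that $m(t)/U(t)=(1+\gamma\mu)(1+O(A(t)))$. The third term is therefore $O(A(t_n))=o(1/v_n^*)$. Both convergences now follow from Slutsky's lemma and the delta-method.

It remains to compare the rates. The ratio $v_n^*/v_n$ is of order
$$\frac1{\log d_n},\qquad\frac{\sqrt{\log k_n}}{\log d_n},\qquad\frac{k_n^{\theta-1/2}}{\log d_n}$$
for $\theta<1/2$, $\theta=1/2$ and $\theta>1/2$ respectively. Since $d_n\ge k_n/(c_0+1)$ eventually, the first two expressions tend to $0$. The third tends to infinity when $\log d_n=O(\log k_n)$. ∎
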